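# Worst-case bounds for the quadratic spanning tree problem with k linearised terms per inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fischer and Fischer, and independently Buchheim and Klein, described the spanning tree polytope with one linearised quadratic term. We determine how far such descriptions can take us when the objective has many terms. We linearise the products occurring in the objective and impose all valid inequalities containing at most k of them. For maximisation with nonnegative weights on n nodes and products of adjacent edges only, the worst-case integrality gap is Θ(max{n/k, (n²/k)^{1/3}, 1}). For arbitrary products it is min{n, max{1, (n³/k)^{1/2}}} up to polylogarithmic factors. For minimisation with nonnegative weights it is infinite even if k is a small constant fraction of the number of all possible products.

*Keywords:* Polyhedral combinatorics, Quadratic spanning tree problem, Integrality gap, Sparse cutting planes

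## 1. Introduction and models

Consider the complete graph $G=(V,E)$ on $n\ge4$ nodes. A *monomial* is a set $t=\{e,f\}$ of two edges and stands for the product $x_ex_f$. It is *connected* if $e$ and $f$ have a common node and *unconnected* otherwise. For a set $\mathcal M$ of monomials put

$$P(\mathcal M):=\operatorname{conv}\{(x,y): x\text{ is the incidence vector of a spanning tree},\ y_{\{e,f\}}=x_ex_f\text{ for }\{e,f\}\in\mathcal M\}.$$

With edge weights $c$ and monomial weights $q$, the quadratic spanning tree problem is

$$\text{optimise}\quad \sum_{e\in E}c_ex_e+\sum_{t\in\mathcal M}q_ty_t\qquad\text{subject to}\quad (x,y)\in P(\mathcal M).\tag{QP}$$

Assad and Xu [1] showed that it is NP-hard, even in the *connected* (or adjacent-only) *case*, in which all monomials are connected.

Write $E(S)$ for the edges inside $S$ and $E(S,S')$ for those between $S$ and $S'$. By Edmonds [9], $P(\emptyset)$ is given by

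$$x\ge0,\qquad x(E)=n-1,\qquad x(E(S))\le|S|-1,\quad\emptyset\ne S\subseteq V.\tag{1}$$

Fischer and Fischer [10] and Buchheim and Klein [4] proved that for one monomial $t=\{e,f\}$ it suffices to add

$$0\le y_t\le\min\{x_e,x_f\},\qquad y_t\ge x_e+x_f-1,\tag{2}$$

$$x(E(S)\cup E(S'))+y_t\le|S|+|S'|-2,\qquad S\cap S'=\emptyset,\ t\subseteq E(S,S').\tag{3}$$

Their motivation was that (3) can be added for every monomial of a general instance, and the experiments in [4] show improved bounds. Fischer, Fischer and McCormick [11,12] went on to matroids with certain families of several monomials and proposed a hierarchy of relaxations.

This raises the question of what the approach could achieve if complete descriptions were available for *all* sets of $k\ge1$ monomials. One would then optimise over

$$R_k(\mathcal M):=\{(x,y): (x,y|_K)\in P(K)\text{ for all }K\subseteq\mathcal M,\ |K|\le k\}.$$

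This is the set defined by all valid inequalities of $P(\mathcal M)$ with at most $k$ of the $y$-variables and any number of $x$-variables. In particular, $R_1(\mathcal M)$ is given by (1) together with (2) and (3) for all $t\in\mathcal M$.

Inequalities (3) bound $y_t$ from above, so they matter when the objective rewards a product. We therefore mainly study maximisation with $c\ge0$ and $q>0$. Let $\Gamma(n,k)$ be the supremum, over all such instances, of the maximum over $R_k(\mathcal M)$ divided by the maximum over $P(\mathcal M)$. Let $\Gamma_{\rm con}(n,k)$ be the same supremum in the connected case. We will show the following (Theorems 11 and 14).

| Range of $k$ | $\Gamma_{\rm con}(n,k)$, up to constant factors |
|---|---|
| $k\le\sqrt n$ | $n/k$ |
| $\sqrt n\le k\le n^2$ | $(n^2/k)^{1/3}$ |
| $n^2\le k$ | $1$ |

| Range of $k$ | $\Gamma(n,k)$, up to polylogarithmic factors |
|---|---|
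| $k\le n$ | $n$ |
| $n\le k\le n^3$ | $(n^3/k)^{1/2}$ |
| $n^3\le k$ | $1$ |

For $k\le n^{1-\varepsilon}$ with fixed $\varepsilon>0$ we obtain $\Gamma(n,k)=\Theta(n)$ without logarithmic factors. The standard linearisation (1), (2) already has gap $O(n)$. So inequalities (3) do not change the order of the worst-case gap, even in the connected case. In general, neither do all inequalities with $n^{1-\varepsilon}$ monomials together.

For minimisation with nonnegative weights the gap is still infinite for some $k=\Omega(n^4)$, and in the connected case for some $k=\Omega(n^3)$ (Theorem 15). These are the orders of the total numbers of monomials.

As in the definition of $R_k(\mathcal M)$, only monomials of the objective are linearised. Our lower bounds do not cover relaxations that introduce further products, such as those studied computationally in [7,15].

We know of no earlier worst-case analysis of $R_k$. The closest work is that of Dey, Molinaro and Wang [8], who bound the Euclidean distance between a polytope and its closure under sparse inequalities. Our upper bounds use their idea of sampling the coefficients of an inequality in proportion to their size, combined with a sampling of nodes or edges. Term-by-term relaxations of bilinear functions on the cube are analysed in [3,13]. Random instances like the one in Theorem 7 are a familiar source of gaps for densest subgraph problems, see, e.g., [2].

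## 2. Notation and previous results

Forests are regarded as edge sets, and $\delta(u)$ is the set of edges at $u$. We put $q(F):=\sum_{t\in\mathcal M,\,t\subseteq F}q_t$. The *marginals* of a random forest $F$ are the numbers $\Pr[e\in F]$. Thus $(x,y)\in R_k(\mathcal M)$ if and only if for each $K\subseteq\mathcal M$ with $|K|\le k$ there is a random spanning tree $T$ with marginals $x$ and $\Pr[t\subseteq T]=y_t$ for $t\in K$.

We need Edmonds' theorem on sums of polymatroids in the following form.

**Lemma 1** ([9], see also [14, Chapter 44]). *Let $g=\sum_i\lambda_ir_i$ be a convex combination of rank functions of matroids on a set $D$. Let $\xi\in\mathbb R^D_+$ satisfy $\xi(A)\le g(A)$ for all $A\subseteq D$ and $\xi(D)=g(D)$. Then $\xi=\sum_i\lambda_i\xi^i$, where $\xi^i$ lies in the base polytope of the $i$-th matroid.*

The next lemma is the usual degeneracy argument.

**Lemma 2.** *Suppose that in a graph with nonnegative edge weights every node set $S$ spans weight at most $d|S|$. Then the nodes can be ordered so that the edges from each node to earlier nodes have total weight at most $2d$. If all weights are one and $d$ is an integer, the edges can be partitioned into at most $2d$ forests.*

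**Proof.** Some node has weighted degree at most $2d$. Put it last and repeat. For the second claim assign the edges from each node to earlier nodes to different forests. ∎

**Remark 3.** Over $R_k(\mathcal M)$ the linear part $c^{\mathsf T}x$ is at most the integer maximum, so it adds at most one to the gap. In Sections 3 and 4 we therefore take $c=0$. The integer maximum then equals the maximum of $q(F)$ over all forests. Adding a node, joined to the graph by an edge with $x$-value one, preserves this maximum and membership in $R_k(\mathcal M)$. So in Section 3 we may assume that $8$ divides $n$.

## 3. Lower bounds

Fix $V_0\subseteq V$ with $|V_0|=n/2$ and put $D:=E(V_0,V\setminus V_0)$. The examples will be built from forests in $E(V_0)$. The first two lemmas extend these forests to spanning trees whose marginals do not depend on the set $K$ under consideration.

**Lemma 4.** *Let $F\subseteq E(V_0)$ be a random forest with $\Pr[F=\emptyset]\ge2/3$ and $\mu:=\mathbb E|F|\le n/12$. Then $F$ can be extended by edges of $D$ to a random spanning tree that contains each edge of $D$ with probability $4(n-1-\mu)/n^2$.*

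**Proof.** Let $r$ be the rank function of the graphic matroid. The sets $A\subseteq D$ for which $F\cup A$ is a spanning tree are the bases of a matroid with rank function $r_F(A)=r(A\cup F)-|F|$. The function $g:=\mathbb E\,r_F$ satisfies

$$g(D)=n-1-\mu\ge\tfrac34n,\qquad g(A)\ge\max\{\tfrac23r(A),\ r(A)-\mu\}.$$

Let $\xi$ be constant on $D$ with $\xi(D)=g(D)$. By Lemma 1 it suffices to show $\xi(A)\le g(A)$ for $A\ne\emptyset$.

Since $A$ is bipartite, a component of rank $r_i\ge1$ has at most $(r_i+1)^2/4$ edges. Summing gives $|A|\le(r(A)+1)^2/4$. With $s:=(r(A)+1)/n$ we get $\xi(A)\le g(D)s^2$.

If $s\le1/3$, then $\xi(A)\le s(r(A)+1)\le\frac23r(A)$. If $s>1/3$, then $g(D)(1+s)\ge n$, and so

$$\xi(A)\le g(D)-g(D)(1+s)(1-s)\le g(D)-n(1-s)=r(A)-\mu.\qquad∎$$

**Lemma 5.** *Let all monomials of $\mathcal M$ lie in $E(V_0)$. Let $z$ be the marginals of a random forest in $E(V_0)$ that never contains a monomial of $\mathcal M$, and let $\eta>0$. Suppose that for every $K\subseteq\mathcal M$ with $|K|\le k$ there is a random forest $F_K$ with marginals at most $z$ and*

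$$\Pr[t\subseteq F_K]\ge\eta\quad(t\in K),\qquad\Pr[t\subseteq F_K]\le\eta\quad(t\in\mathcal M\setminus K).$$

*Then $R_k(\mathcal M)$ contains a point with $y_t=\eta/6$ for all $t\in\mathcal M$.*

**Proof.** Fix $K$ with $|K|\le k$. The vectors $(\Pr[t\subseteq F])_{t\in K}$, taken over all random forests with marginals at most $z$, form a polytope $Y$. We claim that $\eta\mathbf 1\in Y$. Otherwise some $b$ satisfies $b^{\mathsf T}(y-\eta\mathbf 1)<0$ on $Y$, and this is violated by $F_{K'}$ for $K'=\{t\in K:b_t>0\}$.

So there is a random forest $F'$ with marginals $z'\le z$ that contains each $t\in K$ with probability exactly $\eta$. By deleting edges at random from the forest defining $z$ we get a random forest $F''$ with marginals $z-z'$ that contains no monomial of $\mathcal M$.

Let $F$ equal $F'$, $F''$ or $\emptyset$ with probabilities $1/6$, $1/6$ and $2/3$. Its marginals are $z/6$, and $\mathbb E|F|=z(E)/6\le n/12$. The extension from Lemma 4 creates no further monomials of $\mathcal M$, and its marginals do not depend on $K$. ∎

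We begin with the connected case.

**Theorem 6.** *For $k\le n^2$ we have $\Gamma_{\rm con}(n,k)=\Omega(\max\{n/k,(n^2/k)^{1/3}\})$, even for pairwise disjoint monomials of weight one.*

**Proof.** Let $1\le m\le n/8$ be an integer and $\lambda:=\lfloor n/(4m)\rfloor$. In $V_0$ choose $2m$ *ends* $u_i,w_i$ $(i\in\mathbb Z_m)$ and $\lambda m$ *centres* $v_{j,l}$ $(j\in\mathbb Z_m,\ 1\le l\le\lambda)$. The monomials are

$$\{u_iv_{j,l},\ v_{j,l}w_{i+j}\},\qquad i,j\in\mathbb Z_m,\ 1\le l\le\lambda.$$

They are pairwise disjoint as edge sets, and their number is $\lambda m^2\ge nm/8$. Any two nodes lie together in at most $\lambda$ monomials. Any $s\ge1$ monomials have $2s$ edges on at most $2m+s$ nodes, so a forest contains fewer than $2m$ monomials.

Joining each centre to one uniformly random end gives a forest without monomials. Its marginals $z$ equal $1/(2m)$ on all edges between centres and ends.

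Let $|K|\le k$. Order the nodes by nonincreasing number of monomials of $K$ containing them. Call the earliest node of a monomial its *root* and the other two its *heads*. A node contained in $d\ge1$ monomials of $K$ has at most $3k/d$ predecessors. Hence it is a head of at most $\min\{d,3k\lambda/d\}\le\sqrt{3k\lambda}$ of them. A greedy colouring therefore partitions $K$ into at most

$$\min\{k,2\sqrt{3k\lambda}\}\le\min\{k,\sqrt{3kn/m}\}$$

classes such that no two monomials of a class share a head.

The union of a class is a forest. Indeed, replace each monomial by the two edges from its root to its heads. This changes neither the number of edges nor the connected components. Afterwards each node has at most one edge to an earlier node, so there is no cycle.

Put $1/\eta:=\max\{2m,\min\{k,\sqrt{3kn/m}\}\}$. Let $F_K$ be the union of one class, each class having probability $\eta$, and empty with the remaining probability. As the monomials are disjoint, the hypotheses of Lemma 5 hold. The gap is thus at least

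$$\frac{nm}{8}\cdot\frac\eta6\cdot\frac1{2m}=\frac{n\eta}{96}.$$

The choice $m=1$ gives $1/\eta\le2k$, and $m=\lceil(nk)^{1/3}/8\rceil$ gives $1/\eta\le5(nk)^{1/3}$. ∎

Unconnected monomials allow a larger gap.

**Theorem 7.** *We have*

$$\Gamma(n,k)=\Omega\Big(\min\Big\{\frac n{\log n},\sqrt{\frac{n^3}{k\log n}}\Big\}\Big).$$

*For fixed $\varepsilon>0$ and $k\le n^{1-\varepsilon}$ we have $\Gamma(n,k)=\Omega(n)$. Both bounds hold for unconnected monomials of weight one.*

**Proof.** Let $n$ be large, $p:=(\ln n)/n$, and let $d$ be a positive integer with

$$(\mathrm ekp/d^2)^d\le n^{-4}.\tag{4}$$

We show that the gap is $\Omega(n/d)$. This suffices, because $d=\lceil\max\{\mathrm e\sqrt{kp},4\ln n\}\rceil$ always satisfies (4), and $d=\lceil8/\varepsilon\rceil$ does so for $k=O(n^{1-\varepsilon})$. We may assume $d\le n/4$.

*The instance.* Split $V_0$ into halves $V_1,V_2$ and put $E_i:=E(V_i)$. Include each pair $\{e,f\}$ with $e\in E_1$, $f\in E_2$ in $\mathcal M$ independently with probability $p$. With probability tending to one the following hold.

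* (a) $|\mathcal M|=\Omega(n^3\ln n)$.
* (b) No spanning tree contains $j:=\lceil2n\ln n\rceil$ monomials.
* (c) For $1\le s\le k/d$, no set of $s$ edges contains $ds$ monomials.
* (d) For $1\le s\le k/d$, no edge forms monomials with $ds$ edges inside a set of $s$ nodes.

Property (a) follows from Chebyshev's inequality. A fixed tree contains at most $n^2/4$ candidate pairs, so it violates (b) with probability at most $(\mathrm en^2p/(4j))^j\le(\mathrm e/8)^j\le n^{-2n}$. There are $n^{n-2}$ trees, which gives (b). For given $s$ there are at most $n^{2s}$ choices in (c) and $n^{s+2}$ in (d). By (4), each fails with probability at most

$$\binom{s^2}{ds}p^{ds}\le(\mathrm esp/d)^{ds}\le n^{-4s}.$$

Summing over $s$ gives (c) and (d). Fix $\mathcal M$ with all four properties.

A uniformly random spanning tree of a uniformly random one of $V_1,V_2$ contains no monomial. Its marginals are $z=4/n$ on $E_1\cup E_2$.

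*The forests $F_K$.* Let $|K|\le k$, and regard $K$ as a graph on $E_1\cup E_2$. Any $s$ of its vertices span at most $ds$ monomials, by (c) if $s\le k/d$ and trivially otherwise. Order $E_1\cup E_2$ as in Lemma 2, so that every element has at most $2d$ earlier neighbours.

The later neighbours of $e\in E_i$ form a set of at most $k$ edges in $E_{3-i}$. By (d) and Lemma 2 they can be partitioned into at most $2d$ forests. Add $e$ to each of these forests and call the results *pieces*. Every piece is a forest. Every monomial of $K$ lies in a piece, and no other monomial of $\mathcal M$ does. Each edge lies in at most $4d$ pieces, so each node is touched by at most $dn$ pieces.

Put $\eta:=1/(16dn)$ and select each piece independently with probability $2\eta$. Keep an edge of a selected piece if no other selected piece touches either of its nodes. The kept edges form a node-disjoint union of forests, which we call $F_K$. Its marginals are at most $8d\eta=1/(2n)$.

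If $t\in K$, a fixed piece containing $t$ is selected with probability $2\eta$. Independently, the probability that another selected piece touches one of the four nodes of $t$ is at most $4dn\cdot2\eta=1/2$. So $\Pr[t\subseteq F_K]\ge\eta$. A monomial outside $K$ needs two different selected pieces, so its probability is at most $(8d\eta)^2=1/(4n^2)\le\eta$.

By Lemma 5, (a) and (b), the gap is at least $|\mathcal M|\eta/(6j)=\Omega(n/d)$. ∎

## 4. Upper bounds

We now show that these examples are worst possible, up to a constant factor in the connected case and up to polylogarithmic factors in general. Throughout this section $(x,y)\in R_k(\mathcal M)$, and $q$ is scaled so that the maximum of $q(F)$ over all forests is one.

A *branching* $B$ is a forest oriented so that every node is the head of at most one arc. Let $H(B)$ be its set of heads. The first lemma distributes the optimal value over the nodes. It combines two standard tools, duality as in [5] and random sampling followed by the removal of conflicts as in [6].

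**Lemma 8.** *There is $\pi\in\mathbb R_+^V$ with $\pi(V)=1$ and $q(B)\le48\,\pi(H(B))$ for all branchings $B$.*

**Proof.** Let $\lambda\ge0$ be indexed by the nonempty branchings, with $\sum_{B:v\in H(B)}\lambda_B\le1$ for all $v$. By linear programming duality it suffices to show $\sum_B\lambda_Bq(B)\le48$.

Select each $B$ independently with probability $\lambda_B/4$, and order $V$ uniformly at random. Keep an arc $(u,v)$ of a selected branching if $u$ precedes $v$ and $v$ is a head of no other selected branching. Every node has at most one kept edge to an earlier node. So the kept edges form a forest $F$, and each is kept from exactly one branching.

Let $B$ be selected and let $t$ be a monomial in $B$. Both arcs of $t$ point forward with probability at least $1/6$. Independently, with probability at least $1/2$ neither of their heads is a head of another selected branching. Hence $1\ge\mathbb E\,q(F)\ge\frac1{48}\sum_B\lambda_Bq(B)$. ∎

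In the connected case we represent a monomial $\{uv,vw\}\in\mathcal M$ with centre $v$ by both ordered *triples* $(u,v,w)$ and $(w,v,u)$, and we write $y_{uvw}=y_{wvu}$ for its variable.

**Lemma 9.** *Let $\alpha,\beta\in\mathbb R^V_+$, and let $a\ge0$ be indexed by the triples, with $\sum_wa_{uvw}\le\alpha_u$ for all $u,v$ and $a_{uvw}\le\beta_w$ for all triples. Then*

$$\sum_{(u,v,w)}a_{uvw}y_{uvw}\le\alpha(V)+\beta(V)\tag{5}$$

*is valid for $P(\mathcal M)$.*

**Proof.** Root a spanning tree and consider the triples in it. Those in which $v$ is the parent of $u$ contribute at most $\alpha_u$ for each $u$. In every other triple, $v$ is the parent of $w$ and $u$ is the parent of $v$. There is at most one such triple for each $w$. ∎

Inequality (5) may contain far more than $k$ monomials. The main step is to show that $R_k(\mathcal M)$ satisfies it approximately. We do so by sampling a short inequality of the same form.

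**Lemma 10.** *Let $\gamma\ge1$ and $k\ge16\max\{n/\gamma,\ n^2/\gamma^3\}$. If $a$ satisfies the conditions of Lemma 9 with $\alpha=\beta=\pi$, where $\pi(V)=1$, then $\sum a_{uvw}y_{uvw}\le23\gamma$.*

**Proof.** We ignore triples with coefficient zero. The sum of all coefficients is at most $n$. Put

$$\sigma_w:=\pi_w+\frac1n\sum_{u,v}a_{uvw},\qquad X:=\{u:x(\delta(u))>\gamma\}.$$

Then $\sigma(V)\le2$ and $|X|\le2n/\gamma$.

*Step 1: discarding triples.* The triples with $y_{uvw}\le\gamma/n$ contribute at most $\gamma$, and we discard them. A tree contains at most one triple with given $u$ and $w$, so any $k$ or fewer of the corresponding variables sum to at most one. Since $k\gamma/n\ge1$, fewer than $k$ of these triples remain. Consequently the remaining triples satisfy

$$\sum_vy_{uvw}\le1\qquad\text{for all }u,w,\tag{6}$$

and there are at most $n/\gamma$ of them for each pair $(u,w)$.

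Next discard the triples with $u\notin X$. Since $y_{uvw}\le x_{uv}$, they contribute at most $\sum_{u\notin X}\pi_u\,x(\delta(u))\le\gamma$.

By (6) and $a_{uvw}\le\min\{\pi_u,\pi_w\}$, the remaining triples with a fixed first node contribute at most one, and so do those with a fixed last node. Discard the triples with $\pi_u>1/\gamma$ or $\sigma_w>1/\gamma$. There are at most $\gamma$ such nodes $u$ and $2\gamma$ such nodes $w$. In total we have lost at most $5\gamma$. From now on only the remaining triples are considered.

*Step 2: sampling.* Put $\rho:=1/\gamma$, $\theta:=\gamma/n$ and $b_w:=\min\{1,\sigma_w/\theta\}$. Make the following choices independently.

* Put each $u\in X$ into a set $U$ with probability $\rho$.
* Put each $w\in V$ into a set $W$ with probability $\rho b_w$.
* Mark each triple $t=(u,v,w)$ with probability $\min\{1,a_t/\theta\}/b_w$. This is at most one because $a_t\le\sigma_w$.

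Let $K$ consist of the marked triples with $u\in U$ and $w\in W$. With $a'_t:=\max\{a_t,\theta\}$ we have

$$a'_t\Pr[t\in K]=\rho^2a_t,\qquad\Pr[t\in K]\le\rho^2a_t/\theta.\tag{7}$$

Condition on $t=(u,v,w)\in K$. The expected number of other triples $(u',v',w')\in K$ is at most

$$\begin{aligned}
&\rho^2n/\theta=n^2/\gamma^3&&\text{for }u'\ne u,\ w'\ne w,\\
&\rho n\pi_u/\theta\le n^2/\gamma^3&&\text{for }u'=u,\ w'\ne w,\\
&\rho n\sigma_w/(\theta b_w)\le\max\{n/\gamma,\ n^2/\gamma^3\}&&\text{for }u'\ne u,\ w'=w,\\
&n/\gamma&&\text{for }u'=u,\ w'=w.
\end{aligned}$$

The total is at most $k/4$. Moreover, the expected total $a'$-weight of the triples $(u,v,w')\in K$ with $w'\ne w$ is at most $\rho\pi_u\le\pi_u$, and $a'_t\le\pi_u+\theta$. Two applications of Markov's inequality show that with conditional probability at least $1/2$

$$|K|\le k\qquad\text{and}\qquad\sum_{w':(u,v,w')\in K}a'_{uvw'}\le5\pi_u+\theta.\tag{8}$$

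*Step 3: the short inequality.* Let $K^*$ be the set of triples in $K$ for which (8) holds. Lemma 9 applies to $a'$ on $K^*$, with $\alpha'_u:=5\pi_u+\theta$ on $U$ and $\beta'_w:=\max\{\sigma_w,\theta\}$ on $W$, both zero elsewhere. Since $|K^*|\le k$, our point satisfies the resulting inequality. We have

$$\mathbb E\,\alpha'(V)\le\rho(5+\theta|X|)\le7\rho,\qquad\mathbb E\,\beta'(V)=\rho\,\sigma(V)\le2\rho.$$

Taking expectations and using (7) gives $\frac12\rho^2\sum_ta_ty_t\le9\rho$. So the remaining triples contribute at most $18\gamma$. ∎

**Theorem 11.** *For all $k\ge1$,*

$$\Gamma_{\rm con}(n,k)=\Theta\big(\max\{n/k,\ (n^2/k)^{1/3},\ 1\}\big).$$

**Proof.** The lower bound is Theorem 6 together with $\Gamma_{\rm con}\ge1$. For the upper bound take $\pi$ from Lemma 8 and $\gamma:=\max\{1,16n/k,(16n^2/k)^{1/3}\}$. By (1) and Lemma 2 there is an order $\prec$ on $V$ with $\sum_{u\prec v}x_{uv}\le2$ for all $v$.

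Fix a node $v$ and a level $s\in(0,1)$, and put $N_{uv}(s):=\{w:y_{uvw}>s\}$. Call $u$ *active* if this set is nonempty. Then $x_{uv}>s$. Let $Z$ consist of the active nodes $u$ with $v\prec u$ or $\pi(N_{uv}(s))\ge\pi_u$.

Consider the monomials with centre $v$ and value greater than $s$. Those with both other nodes in $Z$ lie in the star directed from $v$ to $Z$. Each of the others contains an active node $u\notin Z$. It then lies in the branching formed by $(u,v)$ and the arcs from $v$ to $N_{uv}(s)$. By Lemma 8, the total weight of all these monomials is at most $48$ times

$$\pi(Z)+\sum_{u\notin Z\text{ active}}\big(\pi_v+\pi(N_{uv}(s))\big)\le\sum_{\substack{u\succ v\\x_{uv}>s}}\pi_u+\sum_{\substack{u\prec v\\x_{uv}>s}}\pi_v+\sum_u\min\{\pi_u,\pi(N_{uv}(s))\}.$$

Integrate over $s$ and sum over $v$. By the choice of the order, each of the first two sums on the right gives at most $2$. Thus

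$$\frac1{48}\sum_tq_ty_t\le4+\sum_{u,v}\int_0^1\min\{\pi_u,\pi(N_{uv}(s))\}\,ds.\tag{9}$$

For fixed $u,v$ list the triples $(u,v,w_1),(u,v,w_2),\dots$ by nonincreasing $y$-value and put

$$a_{uvw_i}:=\min\{\pi_u,\pi(\{w_1,\dots,w_i\})\}-\min\{\pi_u,\pi(\{w_1,\dots,w_{i-1}\})\}.$$

These coefficients satisfy the hypothesis of Lemma 10. Each $N_{uv}(s)$ is an initial segment of the list, so the integral in (9) equals $\sum_wa_{uvw}y_{uvw}$. We conclude that $\sum_tq_ty_t\le48(4+23\gamma)$. ∎

We return to arbitrary monomials.

**Lemma 12.** *For every edge $e$ we have $\sum_{t\ni e}q_t\le n$. For every $z\in P(\emptyset)$ we have $\sum_tq_t\max_{e\in t}z_e\le9n$.*

**Proof.** The set $E$ is a union of $n$ matchings, and a matching together with one more edge is a forest. This gives the first claim.

Each connected monomial lies in one of the $n$ spanning stars, so these monomials contribute at most $n$ to the second sum. For the others, split $V$ into $V_1,V_2$ by fair coin flips. On $V_1$ take the edges induced by a random spanning tree of $G$ with marginals $z$. On $V_2$ take a star with a uniformly random centre. The union is a forest, and it contains an unconnected monomial $t$ with probability at least $\frac1{16}\cdot\frac2n\max_{e\in t}z_e$. So these monomials contribute at most $8n$. ∎

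In particular, (1) and (2) alone imply $\sum_tq_ty_t\le9n$.

**Lemma 13.** *Let $\gamma$ be a power of two with $1\le\gamma\le n$ and $k\ge44n^3(\ln n)/\gamma^2$. Then $\sum_tq_ty_t\le776\,\gamma(1+\log_2\gamma)$.*

**Proof.** The vector $z$ with $z_e:=x_e/2+1/n$ lies in $P(\emptyset)$, being the average of $x$ and the marginals of a uniformly random spanning tree. Assign each monomial $t$ to the class $\mathcal M_d$, where $d$ is the largest number in $\{1,2,4,\dots,\gamma\}$ with $d/n\le\max_{e\in t}z_e$. It suffices to show that each class contributes at most $776\gamma$.

Fix $d$ and let $E_d$ be the union of the monomials in $\mathcal M_d$. By Lemma 12 their total weight is at most $9n^2/d$. If $d<\gamma$, then $x_e\le4d/n$ on $E_d$.

Put $\rho:=d/\gamma$ and $\theta:=d/(n\ln n)$. Independently, put each edge of $E_d$ into a set $A$ with probability $\rho$, and mark each $t\in\mathcal M_d$ with probability $\min\{1,q_t/\theta\}$. Let $K$ be the set of marked monomials contained in $A$. With $q'_t:=\max\{q_t,\theta\}$ we have $q'_t\Pr[t\in K]=\rho^2q_t$. Call the outcome *good* if $|K|\le k$ and

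$$\sum_{t\in K,\ t\subseteq F}q'_t\le2q(F)+4\theta|F|\ln n\qquad\text{for all forests }F.\tag{10}$$

We claim that, conditional on $t_0\in K$ for any fixed $t_0$, the outcome is good with probability at least $1/2$.

By Lemma 12 the monomials sharing an edge with $t_0$ have total weight at most $2n$. Hence the conditional expectation of $|K|-1$ is at most

$$\frac{2\rho n}\theta+\frac{9\rho^2n^2}{d\theta}\le\frac{11n^3\ln n}{\gamma^2}\le\frac k4.$$

So $|K|>k$ has conditional probability at most $1/4$.

For a nonempty forest $F$ let $J$ count the marked monomials $t\ne t_0$ in $F$ with $q_t<\theta$. The conditioning does not affect $J$. As $J$ is a sum of independent indicators, $\mathbb E\exp(J)\le\exp(2\,\mathbb EJ)$, and therefore

$$\Pr[J\ge2\,\mathbb EJ+3|F|\ln n]\le n^{-3|F|}.$$

Outside this event (10) holds for $F$. Indeed, the monomials with $q_t\ge\theta$ contribute at most their own weight. The others contribute at most $\theta(J+1)$, and $\theta\,\mathbb EJ$ is at most their total weight in $F$. There are at most $(n^2/2)^s$ forests with $s$ edges, so (10) fails with conditional probability at most $\sum_{s\ge1}(2n)^{-s}\le1/4$. This proves the claim.

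Orient any forest as a branching. Lemma 8 then gives $q(F)\le48\sum_{uv\in F}(\pi_u+\pi_v)$, and we also have $q(F)\le1$. For a good outcome take a random spanning tree $T$ representing $(x,y|_K)$ and apply (10) to $T\cap A$. This yields

$$\sum_{t\in K}q'_ty_t\le2\min\Big\{1,\ 48\sum_{uv\in A}(\pi_u+\pi_v)x_{uv}\Big\}+\frac{4d}n\,x(A).$$

The expectation of the minimum is at most $192\rho d$. For $d<\gamma$ this follows from $x_e\le4d/n$, and for $d=\gamma$ from $\rho d\ge1$. The last term has expectation at most $4\rho d$. Summing over the good outcomes with their probabilities and using the claim, we obtain

$$\tfrac12\rho^2\sum_{t\in\mathcal M_d}q_ty_t\le388\rho d.$$

Since $d/\rho=\gamma$, the class contributes at most $776\gamma$. ∎

**Theorem 14.** *Let $g:=\min\{n,\max\{1,\sqrt{n^3/k}\}\}$. Then*

$$\Gamma(n,k)=\Omega(g/\log n)\qquad\text{and}\qquad\Gamma(n,k)=O(g\log^{3/2}n).$$

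*Moreover, $\Gamma(n,k)=\Theta(n)$ for $k\le n^{1-\varepsilon}$ with fixed $\varepsilon>0$, and $\Gamma(n,k)=\Theta(1)$ for $k\ge n^3\ln n$.*

**Proof.** The lower bounds follow from Theorem 7 and $\Gamma\ge1$. Lemma 12 gives $\Gamma=O(n)$. Let $\gamma$ be the least power of two that is at least $\max\{1,\sqrt{44n^3(\ln n)/k}\}$. If $\gamma>n$, then $\Gamma=O(n)=O(\gamma)$. Otherwise Lemma 13 gives $\Gamma=O(\gamma\log(2\gamma))$. This is $O(\gamma\log n)$ in general and $O(1)$ for $k\ge n^3\ln n$. ∎

## 5. Minimisation with nonnegative weights

If the objective penalises products, even a constant fraction of all monomials may be too few to prove any positive bound.

**Theorem 15.** *There is $\varepsilon>0$ such that for every $n\ge49$ some instance with $c\in\{0,1\}^E$ and $q=\mathbf 1$ has minimum at least one over $P(\mathcal M)$, but minimum zero over $R_k(\mathcal M)$ for all $k\le\varepsilon n^4$. In the connected case the same holds for all $k\le\varepsilon n^3$.*

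**Proof.** In both examples we specify a set of *free* edges of cost zero, and all other edges cost one. For each $K$ we then construct a random tree of free edges that contains no monomial of $K$ and whose marginals $x$ do not depend on $K$. This shows $(x,0)\in R_k(\mathcal M)$.

*General case.* Partition $V$ into $V_0,\dots,V_3$, each of size at least $\lfloor n/4\rfloor$, and fix a spanning tree of each part. For $i=1,2,3$ choose disjoint sets $A_i^0,A_i^1\subseteq E(V_0,V_i)$ of size $L:=\lfloor\lfloor n/4\rfloor^2/2\rfloor$. These six sets and the four trees are free. The monomials are all pairs $\{e,f\}$ with $e\in A_i^b$, $f\in A_j^b$, $i\ne j$, $b\in\{0,1\}$. A spanning tree of free edges meets $A_i^0\cup A_i^1$ for all three $i$, so it contains a monomial.

Let $|K|\le L^2/3$. Choose $l\in\{1,2,3\}$ and $b\in\{0,1\}$ uniformly, and let $i,j$ be the two indices other than $l$. Add to the four trees a uniformly random pair from $A_i^b\times A_j^b$ that is not in $K$, and a single edge from $A_l^{1-b}$ with the following distribution.

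Each of the six sets supplies an edge of the pair in two of the six cases, and the single edge in one. An edge $e$ of the set has conditional probabilities $p_1(e),p_2(e)\le L/(L^2-|K|)\le3/(2L)$ in the first two cases. In the third we give it probability $3/L-p_1(e)-p_2(e)$. These numbers are nonnegative and sum to one. Every edge of the six sets now has marginal $1/(2L)$, and the only monomial in the tree is the chosen pair.

*Connected case.* Put $h:=\lfloor(n-1)/3\rfloor\ge16$. Partition $V$ into sets $A,B,C$ of size $h$ and a nonempty set $Z$, and fix $r\in Z$. Fix spanning trees of $A$, $B$ and $Z$. These trees and all edges between $C$ and $A\cup B\cup\{r\}$ are free. The monomials are all $\{uv,vw\}$ with $u\in A$, $v\in C$ and $w\in B\cup\{r\}$. A path of free edges from $A$ to $r$ contains a monomial where it leaves $A$ for the last time.

Let $|K|\le h^3/2$. Add to the three trees a uniformly random monomial $\{uv,vw\}\notin K$ with $w\in B$. Its centre $v$ has a distribution $p$ on $C$ with $p\le2/h$. So $p':=2/h-p$ is also a distribution on $C$. Since $p+p'\le1$, the transportation form of Hall's theorem lets us choose $v'\ne v$ with distribution $p'$. Join $v'$ to $r$ and to a uniformly random node of $B$.

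Fix $s\in C$. We prescribe the marginal $1/(4h)$ for each edge from $s$ to $A\cup B$, and $1/2+2/h$ for $sr$. So far these edges have been used with probability at most $4/h^2\le1/(4h)$ and at most $2/h$, respectively. The deficits are therefore nonnegative, and they sum to

$$(1+2/h)-4/h=1-2/h=\Pr[s\notin\{v,v'\}].$$

Whenever $s\notin\{v,v'\}$, attach $s$ as a leaf by an edge chosen in proportion to these deficits. The result is a spanning tree with the prescribed marginals, and its only monomial is $\{uv,vw\}\notin K$. ∎

## References

[1] A. Assad, W. Xu, The quadratic minimum spanning tree problem, Naval Res. Logist. 39 (1992) 399–417.

[2] A. Bhaskara, M. Charikar, V. Guruswami, A. Vijayaraghavan, Y. Zhou, Polynomial integrality gaps for strong SDP relaxations of Densest k-subgraph, arXiv:1110.1360.

[3] N. Boland, S.S. Dey, T. Kalinowski, M. Molinaro, F. Rigterink, Bounding the gap between the McCormick relaxation and the convex hull for bilinear functions, Math. Program. 162 (2017) 523–535.

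[4] C. Buchheim, L. Klein, Combinatorial optimization with one quadratic term: spanning trees and forests, Discrete Appl. Math. 177 (2014) 34–52.

[5] R. Carr, S. Vempala, Randomized metarounding, Random Structures Algorithms 20 (2002) 343–352.

[6] C. Chekuri, J. Vondrák, R. Zenklusen, Submodular function maximization via the multilinear relaxation and contention resolution schemes, SIAM J. Comput. 43 (2014) 1831–1879.

[7] F. de Meijer, M. Siebenhofer, R. Sotirov, A. Wiegele, Spanning and splitting: integer semidefinite programming for the quadratic minimum spanning tree problem, arXiv:2410.04997.

[8] S.S. Dey, M. Molinaro, Q. Wang, How good are sparse cutting-planes?, arXiv:1405.1789.

[9] J. Edmonds, Submodular functions, matroids, and certain polyhedra, in: Combinatorial Structures and Their Applications, Gordon and Breach, 1970, pp. 69–87.

[10] A. Fischer, F. Fischer, Complete description for the spanning tree problem with one linearised quadratic term, Oper. Res. Lett. 41 (2013) 701–705.

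[11] A. Fischer, F. Fischer, S.T. McCormick, Matroid optimisation problems with nested non-linear monomials in the objective function, Math. Program. 169 (2018) 417–446.

[12] A. Fischer, F. Fischer, S.T. McCormick, Matroid optimization problems with monotone monomials in the objective, NAM Preprint 2017-6, University of Göttingen, 2017.

[13] J. Luedtke, M. Namazifar, J. Linderoth, Some results on the strength of relaxations of multilinear functions, Math. Program. 136 (2012) 325–351.

[14] A. Schrijver, Combinatorial Optimization: Polyhedra and Efficiency, Springer, 2003.

[15] R. Sotirov, Z. Verchère, The quadratic minimum spanning tree problem: lower bounds via extended formulations, arXiv:2102.10647.
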